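# Least Controller Order for Finite Frequency Sensitivity Shaping of SISO Interval Plants: Leading-Order Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many states a controller needs to stabilize a SISO interval plant of tolerance $\varepsilon$ while enforcing $|S|<\rho_s$ on one frequency band and $|T|<\rho_t$ on a disjoint band. The nominal plant is assumed to have no zero on the first band and no pole on the second. When $\rho_s,\rho_t,\varepsilon$ decay exponentially in a parameter $L$, the least order divided by $L$ tends to the value of an extremal problem for logarithmic potentials. This is proved for $\varepsilon=0$ and for all but countably many decay rates of $\varepsilon$. The limit is found in closed form, for every decay rate, when $\rho_s=\rho_t=\rho$, the bands are $[0,\omega_s]$ and $[\omega_t,\infty]$, and the open right half-plane poles $p$ and zeros $z$ of the plant satisfy $|p|\le\sqrt{\omega_s\omega_t}\le|z|$. In this case, with $\varepsilon=0$, the least order is asymptotic to $4\log(1/\rho)/\log(\omega_t/\omega_s)$.

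## I. Introduction

Fixed-order controller design becomes convex once a central polynomial is chosen and the specifications are replaced by strict positive realness conditions [2], [3]. Ma et al. [1] combine this idea with the generalized Kalman–Yakubovich–Popov (GKYP) lemma [4]. For an interval plant they obtain five linear matrix inequalities (LMIs), which address robust stability, a bound on the sensitivity $S$ in one frequency range, and a bound on the complementary sensitivity $T$ in another. The order and the central polynomial are left to the user, who is advised to keep the order low. This raises the question of how low it can be.

The classical waterbed inequalities [5], [6] do not involve the order. Work on sensitivity shaping with a degree constraint gives limitations and algorithms for a prescribed degree [7], [8]. If stability is ignored, the task is to approximate a step by a rational function. This is Zolotarev's problem, whose rate is known [9], [10], but its optimal poles lie in both half-planes. Sharp rates are also known for polynomials and for certain prescribed poles [11], [12]. In a feedback loop the poles are free but must be stable, and the loop must survive plant perturbations. To our knowledge, the optimal rate has not been determined under these constraints.

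In this work, the rate is characterized as the least mass of a potential that separates the two bands. For low and high frequency ranges and plants without open right half-plane poles or zeros, it is the least width of a U-shaped polygon with given conformal modulus. For an exactly known plant, equal bounds and a narrow relative transition width $\gamma$, the number of states per decibel grows like $1/\gamma$, against $\log(1/\gamma)$ without stability. We also show that the five LMIs of [1] cost no additional order, to leading term, if the central polynomial is suitably chosen. The necessity claims of [1] are not used.

The upper bound uses Walsh's interpolation method [13]. Conformal maps onto slit domains are used for sign approximation in [11], [12]. Subharmonic limits of a function and its derivative come from value distribution theory [14]. The main new step is a lower bound valid for every stable pole configuration.

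Section II states the problem. Sections III and IV give the necessary and the sufficient order. Section V solves the extremal problem for low and high frequency ranges. Section VI gives an example, and Section VII concludes.

**Notations:** $\mathbb J=j\mathbb R\cup\{\infty\}$, $u^+=\max(u,0)$, and $u^*$ is the upper semicontinuous regularization of $u$. The variable $z=(1-s)/(1+s)$ identifies the open right half-plane with the unit disc $\mathbb D$, and $\mathbb J$ with the unit circle $\mathbb T$. Sets and functions keep their names under this change. A continuum is a nonempty compact connected set. $\mathbf K$ and $\mathbf K'$ are the complete elliptic integrals, as functions of the modulus. $C$ denotes constants independent of $L$.

## II. Problem Statement

The nominal plant is $P=b/a$, where
$$a=s^n+a_1s^{n-1}+\dots+a_n,\qquad b=b_1s^{n-1}+\dots+b_n$$
are real and coprime. Fix deviations $a_i^d,b_i^d\ge0$, not all zero. The interval plant $\mathcal P_\varepsilon$ consists of all $\tilde b/\tilde a$ with $|\tilde a_i-a_i|\le\varepsilon a_i^d$ and $|\tilde b_i-b_i|\le\varepsilon b_i^d$.

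A controller of order $m$ is a ratio $y/x$ of real polynomials, with $x$ monic of degree $m$ and $\deg y\le m$. It stabilizes $\tilde b/\tilde a$ if $\tilde ax+\tilde by$ is Hurwitz. Then $S=\tilde ax/(\tilde ax+\tilde by)$ and $T=1-S$.

The bands $E,F\subset\mathbb J$ are disjoint. Each is a nonempty finite union of nondegenerate closed arcs and is symmetric under conjugation. **Throughout, $P$ has no zero on $E$ (in particular $\infty\notin E$) and no pole on $F$.** Otherwise $S=1$ somewhere on $E$, or $T=1$ somewhere on $F$.

Fix $\alpha,\beta>0$ and $\lambda\in(0,\infty]$, and put
$$\rho_s=e^{-\alpha L},\qquad \rho_t=e^{-\beta L},\qquad \varepsilon=e^{-\lambda L}.$$
Thus $\lambda=\infty$ means that the plant is known exactly. Let $m(L)$ be the least order of a controller that, for every plant in $\mathcal P_\varepsilon$, is stabilizing and gives
$$|S|<\rho_s\ \text{ on }E,\qquad |T|<\rho_t\ \text{ on }F.\tag{1}$$
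A minimum or infimum over the empty set is $\infty$.

Let $Z$ and $\Pi$ be the sets of zeros and poles of $P$ in the open right half-plane. A *link* is a continuum that meets both $E$ and $F\cup Z$, or both $F$ and $\Pi$.

**Definition 1.** A *barrier* is a continuous real function $W$ on the Riemann sphere, with $W(s)=W(\bar s)=W(-s)$, harmonic off $\mathbb J$ and superharmonic off $E\cup F$, such that:

- (B1) $W$ equals a constant below $-\alpha$ on $E$ and a constant below $-\beta$ on $F$, and $W<\lambda$ everywhere;
- (B2) $\{W\le0\}$ contains no link.

Its *mass* is the total mass of $-\Delta W/2\pi$ off $E\cup F$. The infimum of the masses is denoted by $\mu(\alpha,\beta,\lambda)$.

Informally, $e^{LW}$ is the size of $S$ around $E$ and of $T$ around $F$, and the mass counts closed-loop poles. The function $\mu$ is nondecreasing in $\alpha,\beta$, nonincreasing in $\lambda$, and homogeneous of degree one.

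## III. Characterization of the Necessary Order

Besides elementary potential theory [15], [16], three standard facts are used.

- (F1) If subharmonic functions $u_k$ are locally uniformly bounded above, then $(\limsup u_k)^*$ is subharmonic, possibly $\equiv-\infty$. If it is below a constant on a compact set, so are all but finitely many $u_k$ (Hartogs' lemma).
- (F2) In a regular domain, the least superharmonic majorant of a continuous, nonnegative, compactly supported function is continuous, vanishes at the boundary, and is harmonic where it exceeds that function [17, Ch. 8].
- (F3) If no continuum in a compact metric space meets two given closed subsets, the space splits into two disjoint compact sets, one containing each subset [18, Ch. V].

**Lemma 1.** Suppose that $0<\varepsilon\le1$ and that a controller stabilizes $\mathcal P_\varepsilon$. Then, for the nominal loop, the means of $\log^+|\varepsilon S|$ and $\log^+|\varepsilon T|$ over $\mathbb T$ are bounded by a constant depending only on $P$ and the deviations.

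**Proof of Lemma 1:** Suppose $a_i^d>0$ and put $\psi=\varepsilon a_i^ds^{n-i}x/(ax+by)$. Robust stability gives $1+t\psi\ne0$ on $\overline{\mathbb D}$ for $-1\le t\le1$. Hence $|\arg(1-\psi)|<\pi$, and $0<1-\psi<2$ at $z=0$. By Parseval's identity, $\log|1-\psi|$ differs from its value at $z=0$ by at most $\pi$ in $L^2(\mathbb T)$. So $\log^+|\psi|$ has bounded mean.

Now $\varepsilon S$ is $\psi$ times a fixed rational function, and $T=1-S$. If instead $b_i^d>0$, use $y$ and $T$ in place of $x$ and $S$. ∎

**Theorem 1.** For every $\lambda'>\lambda$, and also for $\lambda'=\infty$,
$$\liminf_{L\to\infty}m(L)/L\ge\mu(\alpha,\beta,\lambda').$$

**Proof of Theorem 1:** Take a finite $M>\liminf m(L)/L$ and $0<\eta<\min(\alpha,\beta)/5$. By homogeneity and monotonicity, it suffices to find a barrier of mass at most $M$ for $(\alpha-4\eta,\beta-4\eta,\lambda+4\eta)$.

We work in the variable $z$. Obtain $E_1,F_1$ from $E,F$ by removing a piece of length $\delta$ from both ends of every arc. The number $\delta$ is fixed in Step 6, independently of the controllers.

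*Step 1: Dilation.* Along a sequence $L\to\infty$ we have $n+m(L)\le N:=\lfloor ML\rfloor$. Write the nominal functions as $S=A/D$ and $T=B/D$. Here $A,B,D$ are real polynomials of degree at most $N$, $A+B=D$, $D(0)=1$, and $D$ has no zero in $\overline{\mathbb D}$.

Then $|D|\le2^N$ on $\mathbb T$, so $|A|\le2^N$ on $E$. The Bernstein–Walsh inequality gives
$$|A|,\ |B|,\ |D|\le C^N\max(1,|z|)^N.\tag{2}$$
Since $\log|D|$ has mean zero, the means of $\log^+|S|$ and $\log^+|T|$ are $O(L)$. By the Poisson inequality, $|S|\le e^{-(\alpha-\eta)L}$ at all points of $\mathbb D$ within a fixed distance of $E_1$. The corresponding bound holds for $T$ near $F_1$.

Fix $r<1$ close to $1$, and replace $z$ by $rz$ in $A,B,D,S,T$. The two bounds now hold in fixed full neighborhoods of $E_1$ and $F_1$. If $\lambda<\infty$, Lemma 1 also gives $|S|,|T|\le Ce^{\lambda L}$ near $\mathbb T$.

*Step 2: Limit functions.* Along a subsequence, $L^{-1}\log|D|$ converges locally uniformly in $|z|<1/r$ to a harmonic function $V_0$. Put $V=V_0$ on $\overline{\mathbb D}$, and $V(z)=V_0(1/\bar z)+M\log|z|$ outside. Stability gives $|D(z)|\le|z|^N|D(1/\bar z)|$ for $|z|\ge1$. Therefore
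$$\limsup L^{-1}\log|D|\le V\quad\text{on }\mathbb C.\tag{3}$$

Let $\partial$ denote the radial derivative. We have $\Delta V=2\pi\nu$, where $\nu$ is the measure of mass $M$ on $\mathbb T$ with density $(M-2\partial V_0)/2\pi$. For $z\in\mathbb T$, each zero $p$ of $D$ satisfies
$$1-2\operatorname{Re}\frac z{z-p}=\frac{|p|^2-1}{|z-p|^2}\ge\frac{1-r}{1+r}.$$
Summing over the zeros shows that
$$M-2\partial V_0>0\quad\text{on }\mathbb T.\tag{4}$$

Define
$$u=(\limsup L^{-1}\log|A|)^*-V,\qquad v=(\limsup L^{-1}\log|B|)^*-V.$$
By (2), both extend subharmonically across $z=\infty$. The identity $A+B=D$, (3) and Step 1 give
$$u^+=v^+,\qquad u\le-\alpha+\eta\text{ on }E_1,\qquad v\le-\beta+\eta\text{ on }F_1,\qquad u,v\le\lambda\text{ on }\mathbb T.\tag{5}$$

*Step 3: A candidate.* Let $\Omega_1$ be the complement of $E_1\cup F_1$ in the sphere, with Green function $g_1$ and Green potential operator $G_1$. Let $H_1$ be harmonic in $\Omega_1$, with boundary values $-\alpha+\eta$ on $E_1$ and $-\beta+\eta$ on $F_1$. The function $W_0=H_1+G_1\nu$ is continuous, since $\nu$ has bounded density.

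Subtract from $W_0$ the least superharmonic majorant of $(W_0-\lambda)^+$ in $\Omega_1$, and call the result $W_1$. By (F2), $W_1$ is continuous, $W_1\le\lambda$, and
$$\Delta W_1=-2\pi\nu\quad\text{on }\Omega_1\cap\{W_1<\lambda\}.\tag{6}$$
Where $W_1=\lambda$, the super-mean-value inequality is trivial. Thus $W_1$ is superharmonic in $\Omega_1$, and $W_1=H_1+G_1\nu_1$ with $0\le\nu_1\le\nu$. In particular $W_1$ is harmonic off $\mathbb T$, so $\{W_1=\lambda\}\subset\mathbb T$. It inherits the symmetries of Definition 1.

*Step 4: Gluing.* Let $c<0$, and suppose that no continuum in $\{W_1\le c\}$ joins $E_1$ to $F_1$. By (F3), this set splits into disjoint compact sets $X_E,X_F$ with $X_E\cap F_1=X_F\cap E_1=\emptyset$. We claim that
$$u\le W_1-c\ \text{ off }X_F,\qquad v\le W_1-c\ \text{ off }X_E.\tag{7}$$

Put $\phi=(u-W_1+c)^+$ off $X_F$, and $\phi=(v-W_1+c)^+$ off $X_E$. On the overlap $W_1-c>0$, so the definitions agree because $u^+=v^+$. Hence $\phi$ is upper semicontinuous on the sphere. It is subharmonic on $\Omega_1\cap\{W_1<\lambda\}$ by (6), and vanishes elsewhere by (5). The maximum principle gives $\phi=0$, which is (7).

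*Step 5: Absence of links.* Let $\ell$ be the least level for which $\{W_1\le\ell\}$ contains a continuum $\Gamma$ joining $E_1$ to $F_1$. It exists because Hausdorff limits of continua are continua. Suppose $\ell<0$. Letting $c\uparrow\ell$ in (7) gives $\min(u,v)\le W_1-\ell$.

On $\mathbb D$ put $w=(\limsup L^{-1}\log|S'|)^*$. Since $S'=-T'$, Cauchy's estimate and (F1) give $w\le\min(u,v)$. So $w-W_1+\ell$ is subharmonic and nonpositive in $\mathbb D$. It is negative near $E_1$ by (5), hence negative throughout $\mathbb D$. Therefore
$$w<0\quad\text{on }\mathbb D\cap\big(\{W_1\le\ell\}\cup\{u<0\}\cup\{v<0\}\big).\tag{8}$$

By reflection we may take $\Gamma\subset\overline{\mathbb D}$. Near a point of $\Gamma\cap\mathbb T\cap\Omega_1$, the function $W_1+V-\frac M2\log|z|$ is harmonic and invariant under $z\mapsto1/\bar z$. Its radial derivative vanishes on $\mathbb T$, so (4) shows that $W_1$ increases radially just inside $\mathbb T$. Every other point of $\Gamma\cap\mathbb T$ lies in the open set $\{u<0\}\cup\{v<0\}$.

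Retract $\Gamma$ radially into a slightly smaller closed disc. By compactness, the result is a continuum in the set (8), containing a point with $u<0$ and a point with $v<0$. Then $S\to0$ at the first point and $S\to1$ at the second. But both lie in one component of the open set $\{w<0\}$, where $S'\to0$ locally uniformly. This contradiction proves $\ell\ge0$.

Next, suppose that a continuum in $\{W_1\le-\eta\}$ joins $E_1$ to $z_0\in Z$. Apply Harnack's inequality to the positive harmonic function $W_1+\max(\alpha,\beta)$. It gives $W_1\le-\eta/2$ on the segment $[z_0,z_0/r]$, provided $r$ was chosen close enough to $1$ in terms of $\alpha,\beta,\eta,P$. Now (7) with $c=-\eta/4$ gives $u(z_0/r)<0$, although $S(z_0/r)=1$. The same argument applies to $F_1$ and $\Pi$. Hence $\{W_1\le-\eta\}$ contains no link for $E_1,F_1$.

*Step 6: Restoring the bands.* Define $H,g,G$ for the full bands as in Step 3, extending Green functions by zero. Put $W=H+G\nu_1$. As $\delta\to0$, $H_1\to H$ uniformly.

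For each endpoint of an arc of $E_1\cup F_1$, choose a Möbius coordinate $\zeta$ in which the arc is $[-\infty,0]$ and the endpoint is $0$. Choose these coordinates to converge as $\delta\to0$. Comparison with the slit plane gives
$$g_1(\zeta,p)\le\log\left|\frac{\sqrt{|\zeta|}+\sqrt{|p|}}{\sqrt{|\zeta|}-\sqrt{|p|}}\right|,\qquad\text{hence}\qquad\int_0^\infty\max_{|\zeta|=t}G_1\nu_1\,\frac{dt}t\le\pi^2M.\tag{9}$$

Choose $t_2$ so that, for all small $\delta$, the discs $|\zeta|\le t_2$ are disjoint, avoid $Z\cup\Pi$ and the other band, and have $H_1\le-2\eta$ on them. Choose $t_1$ with $\eta\log(t_2/t_1)>\pi^2M$. By (9), each endpoint is surrounded by a circle $|\zeta|=t$, with $t_1\le t\le t_2$, on which $W_1\le-\eta$.

For points outside the discs $|\zeta|<t_1$, the difference $g_1-g\ge0$ tends to zero uniformly in both arguments as $\delta\to0$. Indeed, it is harmonic in the second argument off $E\cup F$, and (9) bounds it on the removed pieces. Fix $\delta$ so small that these pieces lie in the discs $|\zeta|<t_1$, that $W\le W_1+\eta$ everywhere, and that $W\ge W_1-\eta$ outside those discs.

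Suppose $\{W\le-2\eta\}$ contained a link. Replacing its parts inside the chosen circles by the circles themselves would give a link for $E_1,F_1$ in $\{W_1\le-\eta\}$, contrary to Step 5. Thus $W+2\eta$ is the required barrier. ∎

## IV. Characterization of the Sufficient Order

**Lemma 2.** Let $W$ be a barrier of finite mass $M$.

(a) For small $\tau>0$, $\{W<\tau\}$ is the disjoint union of open sets $O_E\supset E$ and $O_F\supset F$, with $O_E\cap Z=O_F\cap\Pi=\emptyset$.

(b) $\Delta W=2\pi(\sigma-\nu)$, where $\sigma,\nu$ are positive atomless measures of mass $M$. The support of $\sigma$ is $E\cup F$, and $\nu$ is carried by $\mathbb J\setminus(E\cup F)$.

**Proof of Lemma 2:** By Hausdorff compactness, $\{W\le\tau\}$ contains no link for small $\tau$. By the minimum principle, every component of $\{W<\tau\}$ meets $E\cup F$. This proves (a).

Let $\nu=-\Delta W/2\pi$ off $E\cup F$. The minimum principle gives $W\ge W|_E$ on $O_E$. For $t>0$, the function $\max(W,W|_E+t)$ is constant near $E$, so its Laplacian is at least $-2\pi\nu$ throughout $O_E$. Letting $t\to0$, and treating $F$ likewise, gives $\sigma\ge0$.

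The masses agree because the sphere is compact, and there are no atoms because $W$ is bounded. If $\sigma$ vanished on a subarc, $W$ would be harmonic near a local minimum and hence constant, which is impossible. ∎

**Theorem 2.** $\displaystyle\limsup_{L\to\infty}m(L)/L\le\mu(\alpha,\beta,\lambda)$.

**Proof of Theorem 2:** Let $W$ be a barrier of finite mass $M$. In the variable $z$,
$$W(z)=c_0+\int\log|z-\zeta|\,d(\sigma-\nu)(\zeta).$$

*Step 1: Discretization.* Take $r<1$ so close to $1$ that $W(rz)$ is uniformly close to $W(z)$ and $r^{-1}(E\cup F)\subset O_E\cup O_F$. For even $q$, choose conjugation-symmetric lists $\zeta_i\in E\cup F$ and $p_i\in\mathbb T$, whose normalized counting measures tend weakly to $\sigma/M$ and $\nu/M$. Put
$$R(z)=e^{c_0q/M}\prod_{i=1}^q\frac{rz-\zeta_i}{rz-p_i}.$$

The function $(M/q)\log|R|$ tends to $W(rz)$ uniformly on $\mathbb T$. On the compact set $\{W\ge\tau\}$, which avoids the zeros, it is at least $W(rz)-o(1)$. This is the principle of descent [16], namely the joint lower semicontinuity of a potential in the point and the measure. So for large $q$,
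$$|R|<e^{-\alpha q/M}\text{ on }E,\quad |R|<e^{-\beta q/M}\text{ on }F,\quad |R|<e^{\lambda q/M}\text{ on }\mathbb T,\quad \{|R|\le1\}\subset O_E\cup O_F.\tag{10}$$

We also need $|R|>1$ at the zeros of $P$ in $\mathbb T\cap O_E$ and at its poles in $\mathbb T\cap O_F$. There are at most $2n$ such points $\zeta$, and none lies in $E\cup F$. Whenever $|R(\zeta)|\le1$, multiply $R$ by
$$1+\frac{ct}{1+t-\bar\zeta z},\qquad 1+c=\frac2{|R(\zeta)|}.$$
On $\mathbb T$ this factor has modulus at most $1+c$, with equality at $\zeta$. It tends to $1$ away from $\zeta$ as $t\downarrow0$. Hence (10) persists if $t$ is small and $e^{\lambda q/M}>3$. The new $R$ is real and stable, of degree at most $q+2n$.

*Step 2: Interpolation.* Put $\mathsf a=a/(s+1)^n$ and $\mathsf b=b/(s+1)^n$. Choose real stable proper $\mathsf x_0,\mathsf y_0$ with $\mathsf a\mathsf x_0+\mathsf b\mathsf y_0=1$. Let $f=\mathsf x_0/\mathsf b$ on $O_E$ and $f=-\mathsf y_0/\mathsf a$ on $O_F$. All poles of $f$ in $\{|R|\le1\}$ are stable.

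Use a Möbius coordinate $\xi$ that sends a pole of $R$ to infinity. Let $f_0$ be the sum of the principal parts of $f$ in $\{|R|\le1\}$. Surround this set by a contour in $O_E\cup O_F$, close enough to enclose no other pole of $f$ or $R$. Define
$$Q_k(\xi)=f_0(\xi)+\frac1{2\pi j}\oint(f-f_0)(\zeta)\left(1-\frac{R(\xi)^k}{R(\zeta)^k}\right)\frac{d\zeta}{\zeta-\xi}.$$
This is a rational function whose poles, with multiplicity, are among those of $f_0$ and $R^k$.

On the contour $|R|>1$, so Cauchy's formula gives $|f-Q_k|\le C|R|^k$ on $E\cup F$. Writing the bracket as $(R(\zeta)-R(\xi))\sum_{i<k}R(\xi)^iR(\zeta)^{-i-1}$ gives $|Q_k|\le C\max(1,|R|)^k$ on $\mathbb J$. Averaging $Q_k(s)$ with $\overline{Q_k(\bar s)}$ makes it real and preserves these properties.

*Step 3: The controller.* Take $k=\lceil ML/q\rceil$ and use $Q_k$ as a Youla parameter [19]:
$$\mathsf x=\mathsf x_0-\mathsf bQ_k,\qquad \mathsf y=\mathsf y_0+\mathsf aQ_k.$$
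By (10),
$$\mathsf x=o(\rho_s)\text{ on }E,\qquad \mathsf y=o(\rho_t)\text{ on }F,\qquad \varepsilon(|\mathsf x|+|\mathsf y|)=o(1)\text{ on }\mathbb J.\tag{11}$$

Write $\mathsf x=x/\chi$ and $\mathsf y=y/\chi$, with $\chi$ monic and Hurwitz of degree $m\le k(q+2n)+C$. Since $\mathsf x=1$ at $s=\infty$, the ratio $y/x$ is a controller of order $m$, and $ax+by=(s+1)^n\chi$.

Uniformly over $\mathcal P_\varepsilon$, (11) gives $(\tilde ax+\tilde by)/(ax+by)=1+o(1)$ on $\mathbb J$, and hence on the closed right half-plane. Robust stability and (1) follow for large $L$. Therefore $\limsup m(L)/L\le M(1+2n/q)$, and $q$ is arbitrarily large. ∎

A monotone function has at most countably many discontinuities, so Theorems 1 and 2 give the following.

**Corollary 1.** Fix the plant, the bands and $\alpha,\beta$. For $\lambda=\infty$, and for all but countably many finite $\lambda$,
$$\lim_{L\to\infty}m(L)/L=\mu(\alpha,\beta,\lambda).$$

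We now recall the LMIs of [1]. Let $d_c$ be a monic Hurwitz polynomial of degree $n+m$. Let $[p]$ denote the output of the controllable canonical realization of $p/d_c$, viewed as a linear form in state and input. After a Schur complement, each LMI reads
$$\begin{aligned}\Xi&-2\operatorname{Re}\big(\overline{[d_c]}\,[\theta ax+\theta'by]\big)+\sum_i\left(\frac{|[s^{n-i}x]|^2}{r_i}+\frac{|[s^{n-i}y]|^2}{r_i'}\right)\\&+\varepsilon^2\sum_i\big(r_i(\theta a_i^d)^2+r_i'(\theta'b_i^d)^2\big)\,|[d_c]|^2<0,\end{aligned}\tag{12}$$
with multipliers $r_i,r_i'>0$. For stability, $(\theta,\theta')=(1,1)$ and $\Xi$ is the KYP form of a positive definite matrix. The two LMIs with $(\theta,\theta')=(1\pm\rho_s^{-1},1)$ share one GKYP form $\Xi$ for $E$. The two with $(1,1\pm\rho_t^{-1})$ share one for $F$.

For a Hurwitz state matrix, the GKYP lemma [4] states that $\Xi+\Theta<0$ is solvable exactly when the Hermitian form $\Theta$ is negative on the frequency response over the closed range, including $\infty$ if the range is unbounded.

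**Theorem 3.** Let each of $E,F$ be a single low, middle or high frequency range. For large $L$, the controllers constructed in Theorem 2 satisfy all five LMIs with $d_c=ax+by$. Hence Theorem 2 and Corollary 1 remain true if the controller must also satisfy these LMIs for some $d_c$.

**Proof of Theorem 3:** Put $c=16\sum_i\big((a_i^d)^2+(b_i^d)^2\big)$. In the two LMIs for $E$, the second term of (12) is at most $-|[d_c]|^2+\rho_s^{-2}|[ax]|^2$. Take $1/r_i=c\varepsilon^2\rho_s^{-2}$ and $1/r_i'=c\varepsilon^2$, or sufficiently small positive values if $\varepsilon=0$. The last term is then at most $\frac14|[d_c]|^2$.

Both left-hand sides are therefore bounded by $\Xi+\Theta$ for a single form $\Theta$. By (11), its frequency response on $E$ is $-\frac34+o(1)$, so the GKYP lemma supplies a common $\Xi$. The argument for $F$ is symmetric.

For stability, take $1/r_i=1/r_i'=c\varepsilon^2$, with the same convention, and apply the KYP lemma. The state block of (12) is then a strict Lyapunov inequality, so the KYP matrix is positive definite. ∎

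## V. Characterization for Low and High Frequency Ranges

In this section $0<\omega_s<\omega_t$, and
$$E=\{j\omega:|\omega|\le\omega_s\},\qquad F=\{j\omega:|\omega|\ge\omega_t\}\cup\{\infty\}.$$
The extremal distance [20] between $E$ and $F$ in the first quadrant $\mathcal Q$ of the $s$-plane is
$$\Lambda_0=\mathbf K'(\omega_s/\omega_t)/\mathbf K(\omega_s/\omega_t).$$

For $h_1,h_2>0$, consider the U-shaped polygon
$$U=\big((-\alpha,\lambda)\times(0,h_1)\big)\cup\big((0,\lambda)\times\{0\}\big)\cup\big((-\beta,\lambda)\times(-h_2,0)\big).$$
Let $\Lambda$ be the extremal distance in $U$ between its ends $\{-\alpha\}\times(0,h_1)$ and $\{-\beta\}\times(-h_2,0)$. By the standard properties of extremal distance, $\Lambda$ is continuous in all five parameters, including at $\lambda=\infty$. It increases with $\alpha,\beta$, decreases strictly with $h_1,h_2$, and satisfies $\Lambda\ge\alpha/h_1+\beta/h_2$. Define
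$$\mu_*=\frac2\pi\min\{h_1+h_2:\Lambda\le\Lambda_0\}.\tag{13}$$

**Theorem 4.** For every $\lambda\in(0,\infty]$, $\liminf m(L)/L\ge\mu_*$. If $P$ has no pole or zero in the open right half-plane, then $m(L)/L\to\mu_*$.

**Proof of Theorem 4:** *Necessity.* Let $W$ be a barrier of finite mass $M$, equal to $-\alpha_1$ on $E$ and $-\beta_1$ on $F$. On the right half-plane, $W$ is the real part of
$$f=c_0+\int\log(1-\bar\zeta z)\,d(\sigma-\nu)(\zeta).$$
Since $W$ is continuous and the measures are atomless, $f$ is continuous up to $\mathbb J$. It is real on the positive $s$-axis.

Along $s=j\omega$ we have $d\operatorname{Im}f=\pi\,d(\sigma-\nu)$. As $\omega$ increases from $0$, $\operatorname{Im}f$ rises strictly to $h_1=\pi\sigma(E)/2$. It falls to $-h_2=-\pi\sigma(F)/2$ across the transition band, and then rises strictly to $0$. In particular $h_1+h_2=\pi M/2$.

For all but countably many $t\in(0,h_1)$, the curve $f(\partial\mathcal Q)$ meets the horizontal line at height $t$ exactly twice. It crosses downward at abscissa $-\alpha_1$ and upward at some abscissa $\varphi(t)<\lambda$. By the argument principle, other points of that line are taken once if they lie between these abscissas, and are omitted otherwise. The same holds with $\beta_1$ for $t\in(-h_2,0)$, and heights outside $[-h_2,h_1]$ are omitted.

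Since $f$ is open, it is univalent on $\mathcal Q$. It therefore omits its boundary values, which by (B2) include $[-\max(\alpha_1,\beta_1),0]$. So $f$ embeds $\mathcal Q$ in the polygon with parameters $\alpha_1,\beta_1,\lambda,h_1,h_2$, sending the bands to its ends. Comparison of extremal distances gives $\Lambda\le\Lambda_0$, so $M\ge\mu_*$.

Thus $\mu\ge\mu_*$. By continuity of $\Lambda$ and compactness in (13), $\mu_*$ is right-continuous in $\lambda$. Theorem 1 now gives the lower bound.

*Sufficiency.* Take $h_1,h_2$ slightly larger than a minimizer of (13), so that $\Lambda<\Lambda_0$. Choose $\tau>0$ and a finite $\lambda_1<\lambda-\tau$ such that this inequality persists for the parameters $\alpha+2\tau,\beta+2\tau,\lambda_1$. Shrink $h_1,h_2$ proportionally until $\Lambda=\Lambda_0$.

There is then a conformal map $f$ of $\mathcal Q$ onto this polygon that sends the bands to the corresponding ends. Extend $W=\operatorname{Re}f+\tau$ evenly across both axes. It is harmonic across the real axis, where $f$ is real. It is superharmonic across the transition bands, with mass $2(h_1+h_2)/\pi$, because $\operatorname{Im}f$ falls from $h_1$ to $-h_2$ along $j[\omega_s,\omega_t]$.

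The two arms of the polygon split $\{W\le0\}$ into disjoint compact sets. So $W$ is a barrier when $Z=\Pi=\emptyset$, and Theorem 2 applies. ∎

Put $\omega_c=\sqrt{\omega_s\omega_t}$ and $\gamma=(\omega_t-\omega_s)/(\omega_t+\omega_s)$.

**Corollary 2.** Let $\rho_s=\rho_t=\rho$ and $\varepsilon=\rho^\lambda$. Suppose that the open right half-plane poles of $P$ have modulus at most $\omega_c$, and its open right half-plane zeros have modulus at least $\omega_c$. As $\rho\to0$, the least order divided by $\log(1/\rho)$ tends to the following value.

(a) If $\lambda=\infty$, then
$$\mu_*=\frac4{\log(\omega_t/\omega_s)}.$$

(b) If $\lambda<\infty$ and $\sin\frac\pi{2(1+\lambda)}<\gamma$, then
$$\mu_*=\frac{4(1+\lambda)}\pi\,\frac{\mathbf K'(\kappa)}{\mathbf K(\kappa)},$$
where $\kappa\in(0,1)$ is the unique solution of $\operatorname{sn}\big(\mathbf K(\kappa)/(1+\lambda),\kappa\big)=\gamma$.

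(c) Otherwise $\mu_*=\infty$.

Without the condition on poles and zeros, these values remain lower bounds.

**Proof of Corollary 2:** Here $\alpha=\beta=1$. Reflect $U$ across the line through its ends. The result is a rectangle or strip with a horizontal slit, and its condenser capacity is $2\Lambda$. Steiner symmetrization moves the slit to the midline and does not increase capacity [21]. So we may take $h_1=h_2=h$ in (13).

The corresponding barrier in Theorem 4 is positive on $|s|=\omega_c$, since by symmetry $f$ maps this arc of $\mathcal Q$ onto $(0,\lambda_1)$. Hence (B2) holds for the stated plants. It remains to compute $h$.

The map $(s^2-\omega_c^2)/(s^2+\omega_c^2)$ sends $\mathcal Q$ onto a half-plane and the bands onto $\pm[1,1/\gamma]$.

For finite $\lambda$, define $\kappa$ by $\mathbf K'/\mathbf K=h/(1+\lambda)$. The map $\xi\mapsto\operatorname{sc}\big((\xi+1)\mathbf K/(1+\lambda),\kappa\big)$ sends $U$ onto the right half-plane slit along $[0,p]$, where $p=\operatorname{sc}(\mathbf K/(1+\lambda),\kappa)$. It sends the outer corners of the ends to $\pm j$. Composing with $\xi\mapsto\sqrt{\xi^2-p^2}$ opens the slit and sends the ends to $\pm j[p,\sqrt{1+p^2}]$. Hence $\Lambda=\Lambda_0$ exactly when
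$$\gamma=\frac p{\sqrt{1+p^2}}=\operatorname{sn}\Big(\frac{\mathbf K}{1+\lambda},\kappa\Big).$$
As $h$ runs from $0$ to $\infty$, the right side decreases strictly, as $\Lambda$ does, from $1$ to $\sin\frac\pi{2(1+\lambda)}$. Since $\mu_*=4h/\pi$, this proves (b) and (c).

For $\lambda=\infty$, use $\sinh(\pi(\xi+1)/2h)$ instead. The equation becomes $\tanh(\pi/2h)=\gamma$, which gives (a). ∎

**Remark 1.** The rate in (a) is that of polynomial approximation of the sign function [11] in the variable $(s^2-\omega_c^2)/(s^2+\omega_c^2)$, which places every pole at $\pm j\omega_c$. Corollary 2 shows that no stable pole configuration has a better rate.

**Remark 2.** If $\sin\frac\pi{2(1+\lambda)}>\gamma$, then for small $\rho$ no controller of any order exists. This is a classical two-constants argument. Suppose controllers exist along a sequence $\rho\to0$, and form $w$ as in Step 5 of Theorem 1, without dilation. Lemma 1 and the Poisson inequality give $w\le\lambda$, and $\limsup w\le-1$ at interior points of $E\cup F$. Seen from the positive real axis, the transition bands have harmonic measure at most $\frac2\pi\arcsin\gamma<\frac1{1+\lambda}$. So $w<0$ on that axis, and $S$ cannot pass from $0$ to $1$ along it.

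## VI. Illustrative Example

**Example 1.** Take $P=(0.75s+1.25)/(s^2+0.75s)$, the center of the interval plant in [1], with low and high frequency bands and $\rho_s=\rho_t=\rho$. Corollary 2 applies. The inner band edges used in [1] have ratio $500$.

Table I lists the asymptotic number of states per 20 dB of attenuation, which is $\mu_*\log10$. The second column uses Zolotarev's constant $4/(\pi\Lambda_0)$ for unrestricted poles [9]. The last uses $\lambda=1$, for which the equation in (b) reduces to $\sqrt{1-\kappa^2}=\gamma^{-2}-1$.

**Table I.** Asymptotic number of states per 20 dB.

| $\omega_t/\omega_s$ | Stability ignored | Stable, $\varepsilon=0$ | Robust, $\varepsilon=\rho$ |
|---|---|---|---|
| 500 | 0.61 | 1.48 | 1.48 |
| 10 | 1.25 | 4.00 | 4.55 |
| 6 | 1.45 | 5.14 | 9.85 |
| 2 | 2.29 | 13.29 | $\infty$ |
| 1.1 | 4.13 | 96.64 | $\infty$ |

As $\gamma\to0$, Zolotarev's constant grows like $(4/\pi^2)\log(1/\gamma)$, whereas the constant in (a) grows like $2/\gamma$. With $\varepsilon=\rho$, the constant is finite exactly when $\omega_t/\omega_s>3+2\sqrt2$.

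## VII. Conclusion

For an exactly known plant, and for all but countably many tolerance rates, the leading term of the least order in two-band sensitivity shaping is given by the least mass of a barrier. For single frequency ranges, the five LMIs of [1] attain it with a suitable central polynomial. Under the hypotheses of Corollary 2 it has a closed form.

The results concern the leading term only. The specifications also restrict the sensitivity peak between the bands only through the plant tolerance, so order-optimal designs may have large peaks. Lower-order terms, and explicit formulas when the right half-plane poles or zeros violate the hypothesis of Corollary 2, are left for future work.
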